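# Viscosity splitting methods beyond monotonicity and the complexity of inclusions defined by quadratic inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The usual hypotheses of splitting methods are quadratic inequalities between two points of a graph. We study an arbitrary system of such inequalities in a Hilbert space. If the system forces a bi-Lipschitz bound, then zeros can be approximated with a dimension-free number of evaluations if and only if the system does not admit both a positive and a negative multiple of the identity. If it admits exactly one of the two signs, then, for deterministic algorithms in infinite dimensions, the cost of halving the error is at most a constant times the square of the cost for affine problems. For $m$ inequalities it is at most $C^m$ times the affine cost.

The upper bounds come from one recursive splitting method for $0\in Ax+Bx$, with $A$ Lipschitz and $B$ maximal monotone. For solvable problems and finite systems that exclude negative multiples of the identity, a viscosity version converges strongly with residual $O(1/n)$. If a solution exists and $A+B$ merely improves the Cauchy–Schwarz lower bound by a factor $\rho<1$, the method reaches the residual $O(n^{-\sqrt{(1-\rho)/(1+\rho)}})$. No deterministic method has a dimension-free exponent above $\frac2\pi\arccos\rho$.

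*Keywords:* Nonmonotone inclusion, oracle complexity, scaled relative graph, splitting algorithm, viscosity method.

*2020 MSC:* 47H05, 47J25, 65Y20, 30C85.

## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space and an operator $F:H\rightrightarrows H$ is identified with its graph. For two points $(x,v),(x',v')\in F$ we write $\Delta x=x-x'$ and $\Delta v=v-v'$. Given a real polynomial $P(t)=at^2+bt+c$, put
$$P[x,v]=a\|v\|^2-b\langle v,x\rangle+c\|x\|^2,\qquad P\{z\}=a|z|^2+b\operatorname{Re}z+c\quad(z\in\mathbb C).$$
A *system* is any family $\mathcal P$ of such polynomials. The operator $F$ *satisfies* $\mathcal P$ if $P[\Delta x,\Delta v]\ge0$ for all $P\in\mathcal P$ and all pairs of points of $F$.

Monotone, inverse $\kappa$-strongly monotone and $L$-Lipschitz operators correspond to $-t$, $-t-\kappa t^2$ and $L^2-t^2$. The polynomial $\rho t^2-t$ defines the $\rho$-cohypomonotone operators. A mapping $T$ is a $k$-strict pseudocontraction when $k<1$ and $I-T$ satisfies $\frac{k-1}2t^2-t$.

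If $\Delta x\neq0$, there is a conjugate pair $z,\bar z$ such that $P[\Delta x,\Delta v]=P\{z\}\|\Delta x\|^2$ for every $P$. These numbers form the scaled relative graph of $-F$; see [15]. A *region* is a nonempty closed subset of $\mathbb C$ that is symmetric about the real axis. We say that $F$ has *type* $K$ if all these numbers lie in the region $K$. A single-valued operator satisfies $\mathcal P$ exactly when it has type
$$K(\mathcal P)=\{z: P\{z\}\ge0\text{ for all }P\in\mathcal P\}.$$
In particular, a real number $t$ lies in $K(\mathcal P)$ exactly when $-tI$ satisfies $\mathcal P$.

Consider the inclusion $0\in Fx=Ax+Bx$, where $A:H\to H$ is $L$-Lipschitz and $B$ is maximal monotone, and write $S=F^{-1}(0)$. Viscosity methods follow the solutions of
$$0\in Fy+\mu(y-u)\tag{1.1}$$
as $\mu\downarrow0$. Qin, Bin Dehaish and Cho [13] proved strong convergence of such a method to a common solution of an inclusion and a fixed point problem. They assume that $A$ is inverse strongly monotone and that the mapping is a strict pseudocontraction. Their result raises two questions: which inequalities does such a method really need, and what does it cost?

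Answers are known for particular systems. For nonexpansive mappings and monotone operators the optimal residual has order $1/n$; see [5, 12]. Cohypomonotone inclusions were treated in [4], by Lee and Kim [10] for $\rho L<1/2$, and by Alacaoglu, Kim and Wright [1] for $\rho L<1$. The bound in [1] has a logarithmic factor and grows like $(1-\rho L)^{-2}$. Evens, Pas, Latafat and Patrinos [7] studied semimonotone operators. In each case the behaviour of $F$ is controlled by one inequality, besides a Lipschitz bound. For linear problems, general spectral sets are handled by Green's function [6], but the resulting guarantees for nonlinear problems in [2] are only local.

This paper treats all systems at once, with global guarantees. Theorem 2.1 reaches the solution of (1.1) whenever the half-line $[\mu,\infty)$ misses $K$, at a cost given by an explicit integral. Theorems 2.2 and 2.4 compare this cost with deterministic lower bounds for bounded regions, and Theorem 2.3 gives strong convergence. Two consequences are the following.

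* For $\rho$-cohypomonotone inclusions with $\rho L<1$, the optimal cost of the relative residual $\varepsilon$ has order $L/((1-\rho L)\varepsilon)$.
* For every $\rho<1$, the condition
$$\langle\Delta v,\Delta x\rangle\ge-\rho\|\Delta v\|\,\|\Delta x\|\tag{1.2}$$
already gives a dimension-free polynomial rate for the residual. For $\rho=1$ the condition is empty.

Condition (1.2) holds, for example, for the composition in either order of a monotone mapping with a strongly monotone Lipschitz mapping, by the triangle inequality for angles.

Several ingredients are borrowed. The basic step is Tseng's [18], and the solvers below use a relative error criterion in the manner of Solodov and Svaiter [17]. Nested continuation in a parameter appears in Gaponenko [8]. Recursive compositions of optimal methods for one nonexpansive mapping are studied by Yoon and Grimmer [19]. The density $\sigma$ below is a version of the Kulkarni–Pinkall metric [9], whose comparison with the hyperbolic metric within a factor two is classical. Lemma 1.4 follows the resisting oracle of Nemirovsky [11]. The main new tools are Lemmas 1.2 and 1.3, which allow the inequality in use to change at every level of the recursion without any loss.

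For $-\infty\le\alpha<\beta\le\infty$, not both infinite, put
$$\sigma_{\alpha,\beta}(t)=\frac1{t-\alpha}+\frac1{\beta-t},\qquad P_{\alpha,\beta}=-\frac1{\sigma_{\alpha,\beta}} .$$
Then $P_{\alpha,\beta}$ is a convex polynomial with discriminant $1$. For finite ends it equals $(t-\alpha)(t-\beta)/(\beta-\alpha)$.

The interval $(\alpha,\beta)$ is *free* for $K$ if $P_{\alpha,\beta}\{z\}\ge0$ on $K$. This means that $K$ misses the open disc or half-plane with this diameter. Every operator of type $K$ then satisfies $P_{\alpha,\beta}$. For real $\lambda\notin K$ define
$$\sigma(\lambda)=\min\{\sigma_{\alpha,\beta}(\lambda):\ (\alpha,\beta)\ni\lambda\text{ is free}\},\qquad \delta(\lambda)=\operatorname{dist}(\lambda,K).$$
Let $K_\lambda=\{1/(z-\lambda):z\in K\}$. Inversion shows that $\sigma(\lambda)$ is the diameter of the smallest closed disc containing $K_\lambda\cup\{0\}$. Hence $\sigma$ is continuous, the minimizing *extremal interval* is unique, and
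$$1/\delta\le\sigma\le2/\delta .$$
Inversion also preserves our inequalities, because
$$|u|^2P\{\lambda+1/u\}=P(\lambda)|u|^2+P'(\lambda)\operatorname{Re}u+a .\tag{1.3}$$

A *$Q$-solver* for $F$ is a rule that assigns to each $w^0\in H\times H$ a point $w\in F$ with $Q[w-w^0]\le0$. For finite $\alpha<\beta$, an *$[\alpha,\beta]$-solver* is a $P_{\alpha,\beta}$-solver. Its output $(x,v)$ for the input $(x^0,v^0)$ satisfies
$$\Big\|v-v^0+\tfrac{\alpha+\beta}2(x-x^0)\Big\|\le\tfrac{\beta-\alpha}2\|x-x^0\|.$$
It is therefore also a solver for every larger interval.

The proofs in Section 2 rest on five lemmas.

**Lemma 1.1.** (i) *Let two points of $K(\mathcal P)$ in the closed upper half-plane lie on a circle with real centre or on a vertical line. Then the arc between them in that half-plane lies in $K(\mathcal P)$.*

(ii) *Let $E$ be a compact region whose smallest enclosing disc has centre $\gamma\in\mathbb R$ and radius $r$. If $P\{u\}\ge0$ on $E$, then $P\{\gamma+ir\}\ge0$.*

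*Proof.* On such a circle $P\{z\}$ is an affine function of $\operatorname{Re}z$, and on a vertical line it is an affine function of $(\operatorname{Im}z)^2$. This gives (i). In (ii), minimality shows that the bounding circle meets $E$ both in $\{\operatorname{Re}u\le\gamma\}$ and in $\{\operatorname{Re}u\ge\gamma\}$, so the same observation applies. □

**Lemma 1.2.** *Let $P$ and $Q$ have discriminant $1$, and let $R=P+Q$ have discriminant $D>0$. If $F$ satisfies $P$, then two calls of an $R$-solver give a $Q$-solver.*

*Proof.* Identify $at^2+bt+c$ with the matrix $\begin{pmatrix}c&-b/2\\-b/2&a\end{pmatrix}$ acting on pairs $(x,v)$, and put $M=R^{-1}P$. The adjugate is linear on $2\times2$ matrices, so
$$P-PR^{-1}P=\frac{P\operatorname{adj}(P+Q)\,Q}{\det R}=\frac{(\det P)Q+(\det Q)P}{\det R}=\frac RD .$$
Expanding the right-hand side below now gives, for all $w_1,w_2\in H\times H$,
$$Q[w_2]=R[w_2-Mw_1]+\frac1DR[w_1]-P[w_2-w_1].\tag{1.4}$$
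Given $w^0$, let $w_1$ be the answer of the $R$-solver to $w^0$, and let $w_2$ be its answer to $w^0+M(w_1-w^0)$. Apply (1.4) to $w_1-w^0$ and $w_2-w^0$. All three terms on the right are nonpositive, so $Q[w_2-w^0]\le0$. □

**Lemma 1.3.** *Let the region $K$ contain a real number $\nu$. Let $\nu<\lambda_0<\lambda_1$, $[\lambda_0,\lambda_1]\cap K=\emptyset$ and $\int_{\lambda_0}^{\lambda_1}\sigma\le\ln2$. Let $(\alpha_j,\beta_j)$ be the extremal interval at $\lambda_j$. For an operator of type $K$, two calls of an $[\alpha_1,\lambda_1]$-solver give an $[\alpha_0,\lambda_0]$-solver.*

*Proof.* All left ends that occur are finite, since they are at least $\nu$. Put $Q=P_{\alpha_0,\lambda_0}$ and $P=P_{\alpha_1,\beta_1}$. We shall prove that the strictly convex polynomial $R=P+Q$ is nonpositive at $\alpha_1$ and at $\lambda_1$. Then $R$ has positive discriminant, every $[\alpha_1,\lambda_1]$-solver is an $R$-solver, and Lemma 1.2 applies.

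Differentiation gives the following fact. If $\alpha\le\alpha'$, $\beta\le\beta'$ and the two intervals differ, then
$$\sigma_{\alpha',\beta'}-\sigma_{\alpha,\beta}\ \text{ is strictly decreasing on }(\alpha',\beta).\tag{1.5}$$

First, the left end of the extremal interval is nondecreasing in $\lambda$. Indeed, let $(\alpha,\beta)$ and $(\alpha',\beta')$ be extremal at $\lambda<\lambda'$, and suppose that $\alpha'<\alpha$. Then $\lambda\in(\alpha',\beta')$, and minimality at $\lambda$ forces $\beta'<\beta$. By (1.5), $\sigma_{\alpha,\beta}-\sigma_{\alpha',\beta'}$ is strictly decreasing. It is nonpositive at $\lambda$, hence negative at $\lambda'$. This contradicts minimality at $\lambda'$. In particular, $\alpha_0\le\alpha_1$.

Next, we show that $\alpha_1<\lambda_0$. Let $\gamma$ and $r$ be the centre and radius of the smallest disc containing $K_{\lambda_1}\cup\{0\}$, so that $\gamma-r=1/(\alpha_1-\lambda_1)$. Put $z=\lambda_1+1/(\gamma+ir)$. By (1.3) and Lemma 1.1(ii), adding $z$ and $\bar z$ to $K$ does not change the free intervals. Hence
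$$\sigma(\lambda)\ge\frac{2|\operatorname{Im}z|}{|z-\lambda|^2},\qquad\lambda\in[\lambda_0,\lambda_1].$$
The integral of the right-hand side over $[\alpha_1,\lambda_1]$ is
$$2\Big|\arg\frac{z-\alpha_1}{z-\lambda_1}\Big|=2\arg\frac{r(1+i)}{r-\gamma}=\frac\pi2>\ln2 .$$
Thus $\alpha_0\le\alpha_1<\lambda_0$, and $R(\alpha_1)=Q(\alpha_1)\le0$.

Finally, since $\alpha_0\le\alpha_1$, there is $\beta^*\in(\lambda_1,\infty]$ with $\sigma_{\alpha_0,\beta^*}(\lambda_1)=\sigma(\lambda_1)$. We claim that $\sigma\ge\sigma_{\alpha_0,\beta^*}$ on $[\lambda_0,\lambda_1]$. If this fails at $\lambda$, then the extremal interval $(\alpha,\beta)$ at $\lambda$ has $\alpha\ge\alpha_0$, and therefore $\beta>\beta^*$. Now (1.5) gives $\sigma_{\alpha,\beta}(\lambda_1)<\sigma(\lambda_1)$, which is impossible. Integrating the claim, we obtain
$$2\ge\frac{(\lambda_1-\alpha_0)(\beta^*-\lambda_0)}{(\lambda_0-\alpha_0)(\beta^*-\lambda_1)}=1+Q(\lambda_1)\sigma(\lambda_1),$$
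with the obvious meaning if $\beta^*=\infty$. Hence $Q(\lambda_1)\le1/\sigma(\lambda_1)=-P(\lambda_1)$, that is, $R(\lambda_1)\le0$. □

In all lower bounds, an *algorithm* is deterministic. It receives $x_0$, evaluates $F:H\to H$ at $n$ adaptively chosen points, and returns a point $x$. For a compact region $E$, let $\eta_n(E)$ be the minimum of $\max_E|q|$ over the real polynomials $q$ of degree at most $n$ with $q(0)=1$.

**Lemma 1.4.** *Let $\dim H=\infty$. Let $E\subset K(\mathcal P)$ be a compact region that contains a real number $s$ but not $0$. For every algorithm with $n$ evaluations there is an affine $F$ that satisfies $\mathcal P$ and has a unique zero $p$, such that*
$$\|x_0-p\|=1,\qquad\|x-p\|\ge\eta_n(E),\qquad\|Fx\|\ge\eta_n(E)\operatorname{dist}(0,E).$$

*Proof.* Take $x_0=0$ and write $\eta=\eta_n(E)$. On the real polynomials of degree at most $n$ we have $\eta\,q(0)\le\max_E|q|$. By separation, the functional $\eta\,q(0)$ is a finite convex combination $\sum_{j=1}^l\tau_j\operatorname{Re}(e^{i\vartheta_j}q(z_j))$ with $z_j\in E$. Hence $\sum\tau_j|q(z_j)|^2\ge\eta^2$ whenever $q(0)=1$.

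Regard $X=\mathbb C^l$ as a real Hilbert space. Put $Z=\operatorname{diag}(z_j)$, $\xi=(\sqrt{\tau_j})$ and $X_j=\operatorname{span}\{Z\xi,\dots,Z^j\xi\}$, with $X_0=\{0\}$. For a linear isometry $W:X\to H$ define
$$Fy=-WZ(W^*y-\xi)-s(y-WW^*y).$$
This operator is an orthogonal sum of multiplications by points of $-E$, translated by $p=W\xi$. It therefore satisfies $\mathcal P$, and $\|Fy\|\ge\operatorname{dist}(0,E)\|y-p\|$.

We construct $W$ during the run. After the $j$th query $y_j$, define $W$ on $X_j\ominus X_{j-1}$ with range orthogonal to $y_1,\dots,y_j$ and to $WX_{j-1}$. After the output $x$, define it on $X_n^\perp$ with range orthogonal to $x$, to all queries and to $WX_n$. Then $W^*y_j\in X_{j-1}$, so $Fy_j$ depends only on the part of $W$ that has already been chosen. Also $W^*x\in X_n$, so $\xi-W^*x=q(Z)\xi$ with $\deg q\le n$ and $q(0)=1$. Consequently $\|x-p\|\ge\|q(Z)\xi\|\ge\eta$. □

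We use three classical facts about the logarithmic capacity.

* A continuum $E$ has $\operatorname{cap}E\ge\frac14\operatorname{diam}E$ [14, Chapter 5].
* Let $E$ be a nondegenerate continuum with $0$ in the unbounded component of its complement, and let $g$ be the Green function with pole at infinity. Then $\eta_n(E)\ge e^{-ng(0)}$. This is the Bernstein–Walsh inequality [14, Chapter 5].
* Let a compact region lie on a circle with real centre and radius $r$, and let its projection to the real axis be an interval of length $2r\vartheta$. Then its capacity is $r\sqrt\vartheta$ [16].

**Lemma 1.5.** *Let $\mathcal P$ have $m\le\infty$ members. Suppose that $K=K(\mathcal P)$ is bounded, meets $(-\infty,0]$ and misses $(0,\infty)$. Put $L=\max_K|z|$, assume that $L>0$, and let*
$$\omega(\lambda)=\max_{z\in K}\frac{2\operatorname{Im}z}{|z-\lambda|^2},\qquad \Omega=\int_0^\infty\omega(\lambda)\,d\lambda .$$

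(i) *$\sigma(\lambda)\le\omega(\lambda)+2/L$ for $\lambda>0$.*

(ii) *If $0\notin K$ and $\eta_n(K)\le\varepsilon<1$, then $n\ge\sinh(d)\ln(1/\varepsilon)$, where $d=\max\{\Omega/2,\ \Omega-9m\}$.*

*Proof.* (i) By (1.3) and Lemma 1.1(ii), the smallest disc containing $K_\lambda$ has its top point in $K_\lambda$. Its diameter is therefore $\omega(\lambda)$. We have $\max_K|z-\lambda|\ge\max\{\lambda,L-\lambda\}\ge L/2$, so this disc is within $2/L$ of the origin.

(ii) We may assume that $K$ is not a single point, since otherwise $d=0$. By Lemma 1.1(i), $K$ is a continuum. The unbounded component of its complement, with $\infty$ added, is simply connected, and its hyperbolic density at $\lambda\ge0$ is $2\operatorname{cap}K_\lambda$. By symmetry, $[0,\infty]$ is a geodesic. Its length is
$$d^*=\int_0^\infty2\operatorname{cap}K_\lambda\,d\lambda ,$$
and $g(0)=\ln\coth(d^*/2)\le1/\sinh d^*$. It therefore suffices to show that $d^*\ge d$. Since $\operatorname{diam}K_\lambda\ge\omega(\lambda)$, we have $d^*\ge\Omega/2$.

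Let $m<\infty$. The maximum that defines $\omega(\lambda)$ is attained at a nonreal boundary point of $K$. Some nonzero $P\in\mathcal P$ vanishes there, so this point lies in $\Gamma=\{z\in K:P\{z\}=0\}$. There are at most $m$ such sets $\Gamma$, and $\operatorname{cap}\Gamma_\lambda\le\operatorname{cap}K_\lambda$. Write $\omega_\Gamma$ for the function $\omega$ of $\Gamma$. It remains to prove that
$$\int_{\mathbb R}(\omega_\Gamma(\lambda)-2\operatorname{cap}\Gamma_\lambda)_+\,d\lambda\le9 .$$
This integral is invariant under real Möbius maps $\psi$, because $\psi(\Gamma)_{\psi(\lambda)}$ is a real translate of $\Gamma_\lambda/\psi'(\lambda)$. By Lemma 1.1(i), we may thus assume that $\Gamma=\{iy:r_1\le|y|\le r_2\}$ with $0\le r_1\le r_2\le\infty$.

The integrals of $\omega_\Gamma$ over $|\lambda|<r_1$ and over $|\lambda|>r_2$ are each at most $\pi$. In the remaining range, $\omega_\Gamma=1/|\lambda|$. The set $\Gamma_\lambda$ lies on a circle of radius $1/(2|\lambda|)$, and its projection gives
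$$\vartheta=1-\frac{r_1^2}{\lambda^2+r_1^2}-\frac{\lambda^2}{\lambda^2+r_2^2}.$$
The integrand is then $(1-\sqrt\vartheta)/|\lambda|\le r_1^2/|\lambda|^3+|\lambda|/r_2^2$, which contributes at most $2$. The total is at most $2\pi+2<9$. □

## 2. Main results

A *splitting step* maps $(x^0,v^0)\in H\times H$ to
$$x=\Big(I+\frac1{2L}B\Big)^{-1}\Big(x^0-\frac{Ax^0-v^0}{2L}\Big),\qquad v=v^0-2L(x-x^0)+Ax-Ax^0 .\tag{2.1}$$
It costs one resolvent and two evaluations of $A$, and $v\in Ax+Bx$.

The operator $A+B$ always satisfies $L-t$. It is therefore no restriction to assume that its region lies in $\{\operatorname{Re}z\le L\}$. We put
$$\Lambda(\mu)=\int_\mu^{3L}\sigma(\lambda)\,d\lambda .$$
Below, $C$ denotes absolute positive constants.

**Theorem 2.1.** *Let $A:H\to H$ be $L$-Lipschitz and let $B$ be maximal monotone. Let $F=A+B$ have type $K\subset\{\operatorname{Re}z\le L\}$. Suppose that $0\le\mu\le L$ and $K\cap[\mu,\infty)=\emptyset$, and put $\delta=\delta(\mu)$. There is a procedure, with coefficients depending only on $K$, $L$ and $\mu$, that uses at most $50e^{\Lambda(\mu)}$ splitting steps and turns any $x_0,u\in H$ into $(x,v)\in F$ with*
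$$\|v+\mu(x-u)\|\le\frac\delta4\|x-x_0\|.\tag{2.2}$$
*Moreover, the following hold.*

(i) *Inclusion (1.1) has a unique solution $y=y_\mu(u)$, and $\|x-y\|\le\frac13\|x_0-y\|$.*

(ii) *If $0\in K$, $S\ne\emptyset$ and $u=x_0$, then $\|v\|\le4\mu^2\delta^{-1}\operatorname{dist}(x_0,S)$.*

*Proof.* Put $\nu=\mu-\delta/4$ and $K'=K\cup\{\nu\}$, and let $\sigma'$ be the density of $K'$. Choose $z_0\in K$ with $|z_0-\mu|=\delta$. To pass from $\sigma$ to $\sigma'$, we enlarge a disc that contains $0$ and $1/(z_0-\lambda)$ until it contains the real point $1/(\nu-\lambda)$. Thus, with $s=\lambda-\mu$,
$$\sigma'(\lambda)-\sigma(\lambda)\le\frac1{s+\delta/4}\quad(s\ge0),\qquad\sigma'(\lambda)-\sigma(\lambda)\le\frac{5\delta/4}{s(s-\delta)}\quad(s\ge2\delta).$$
It follows that
$$\Lambda':=\int_\mu^{3L}\sigma'\le\Lambda(\mu)+\ln9+\tfrac54\ln2 .$$

Let $n=\lceil\Lambda'/\ln2\rceil$. Choose $\mu=\lambda_0<\dots<\lambda_n=3L$ so that the integral of $\sigma'$ between consecutive points is at most $\ln2$. Let $\alpha_j$ be the left end of the extremal interval for $K'$ at $\lambda_j$.

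The interval $(L,\infty)$ is free for $K'$. Hence $1/(3L-\alpha_n)\le\sigma'(3L)\le1/(2L)$, that is, $\alpha_n\le L$. The step (2.1) satisfies
$$\|v-v^0+2L(x-x^0)\|\le L\|x-x^0\|.$$
It is thus an $[L,3L]$-solver, and therefore an $[\alpha_n,\lambda_n]$-solver.

Applying Lemma 1.3 $n$ times, we obtain an $[\alpha_0,\mu]$-solver that uses $2^n\le2e^{\Lambda'}\le50e^{\Lambda(\mu)}$ splitting steps. Since $\alpha_0\ge\nu$, it is a $[\mu-\delta/4,\mu+\delta/4]$-solver. Calling it at $(x_0,-\mu(x_0-u))$ gives (2.2).

Next, we prove (i). Since $F$ has type $K$,
$$\|\Delta v+\mu\Delta x\|\ge\delta\|\Delta x\|.\tag{2.3}$$
This gives uniqueness. Repeat the procedure with $u$ fixed, and call the outputs $(x_j,v_j)$. For $j\ge1$, (2.2) and (2.3) give
$$\|x_{j+1}-x_j\|\le\tfrac14\big(\|x_{j+1}-x_j\|+\|x_j-x_{j-1}\|\big).$$
So $x_j$ converges to some $y$, and $v_j\to-\mu(y-u)$. The graph of $F$ is closed, and hence $y$ solves (1.1). Using (2.2) and (2.3) once more, we find
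$$\|x-y\|\le\tfrac14\|x-x_0\|\le\tfrac14(\|x-y\|+\|x_0-y\|),$$
which is the stated estimate.

In (ii) we have $\delta\le\mu$. For $p\in S$, (2.2) and (2.3) yield
$$\delta\|x-p\|\le\tfrac\delta4\|x-x_0\|+\mu\|x_0-p\|.$$
Hence $\|x-x_0\|\le\frac{8\mu}{3\delta}\|x_0-p\|$. Since $\|v\|\le\frac54\mu\|x-x_0\|$ by (2.2), the proof is complete. □

Suppose that $K(\mathcal P)$ is bounded and does not contain $0$, so that the system forces a bi-Lipschitz bound. Let $N(\varepsilon)$ be the least number of evaluations with which an algorithm can guarantee
$$\|x-p\|\le\varepsilon\|x_0-p\|$$
for every $F:H\to H$ that satisfies $\mathcal P$ and has a zero $p$. Let $N_{\rm aff}(\varepsilon)$ be the same number for affine $F$ only.

**Theorem 2.2.** *Let $\dim H=\infty$ and $0<\varepsilon<1$. Let $\mathcal P$ have $m\le\infty$ members, and let $K=K(\mathcal P)$ be nonempty and bounded, with $0\notin K$. Put $L=\max_K|z|$.*

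(i) *If $K$ meets both real half-axes, then $N_{\rm aff}(\varepsilon)=\infty$. Otherwise every $F:H\to H$ satisfying $\mathcal P$ has a zero, and $N(\varepsilon)=O(1+\ln(1/\varepsilon))$.*

(ii) *Suppose that $K$ meets the negative half-axis only. Put $\Lambda=\Lambda(0)$ and $d=\max\{\Lambda/2-3,\ \Lambda-6-9m\}$. Then*
$$\sinh(d)\ln\frac1\varepsilon\le N_{\rm aff}(\varepsilon)\le N(\varepsilon)\le100\,e^{\Lambda}\Big\lceil\log_3\frac1\varepsilon\Big\rceil .$$
*In particular,*
$$N(\tfrac12)\le C\,N_{\rm aff}(\tfrac12)^2,\qquad N(\tfrac12)\le Ce^{9m}N_{\rm aff}(\tfrac12).$$
*If $K$ meets the positive half-axis only, the same holds after $F$ is replaced by $-F$.*

*Proof.* Suppose that $K$ contains real numbers $s<0<t$. By Lemma 1.1(i), it contains the circle $E$ with diameter $[s,t]$. The maximum principle gives $\eta_n(E)=1$ for all $n$, so Lemma 1.4 shows that $N_{\rm aff}(\varepsilon)=\infty$.

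Otherwise, after a change of sign if necessary, $K\cap[0,\infty)=\emptyset$. Every $F$ in the class is $L$-Lipschitz. Iterating Theorem 2.1(i) with $A=F$, $B=0$ and $\mu=0$ proves the rest of (i) and the upper bound in (ii).

Lemma 1.5(i) gives $\Lambda\le\Omega+6$. The lower bound now follows from Lemma 1.4 with $E=K$ and Lemma 1.5(ii). Since $\eta_0(K)=1$, we also have $N_{\rm aff}(\frac12)\ge1$. Therefore $e^d\le4N_{\rm aff}(\frac12)$, which gives the last two inequalities. □

We turn to problems whose solution need not be unique. Consider the condition
$$0\in K,\qquad K\cap(0,\infty)=\emptyset,\qquad(0,\beta)\text{ is free for some }\beta\in(0,\infty).\tag{2.4}$$
It holds for $K=K(\mathcal P)\cup\{0\}$ whenever $\mathcal P$ is finite and admits no negative multiple of the identity. Indeed, one of the finitely many $P\in\mathcal P$ is negative along a sequence decreasing to $0$, and hence on some interval $(0,\beta)$. Since $P\{z\}$ is affine in $\operatorname{Re}z$ on circles centred at $\beta/2$, it is negative on the open disc with this diameter. No relation between $\beta$ and $L$ is required in (2.4).

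**Theorem 2.3.** *Let $A$, $B$, $F$ and $K$ be as in Theorem 2.1. Assume that (2.4) holds and that $S\ne\emptyset$. Let $f:H\to H$ be a $\theta$-contraction. Fix an integer $j$ with $3^{-j}\le(1-\theta)/4$, and put $\mu_n=2^{-n}\min\{L,\beta/2\}$. Starting from any $x_0$, obtain $(x_{n+1},v_{n+1})\in F$ from $x_n$ by $j$ successive runs of the procedure of Theorem 2.1 with $\mu=\mu_n$ and $u=f(x_n)$.*

*Then $S$ is closed and convex, and $x_n$ converges strongly to the unique point $\bar x=Proj_Sf(\bar x)$. Moreover, $\|v_n\|=O(2^{-n})$, and $x_n$ is computed with $O(2^n)$ splitting steps.*

*Proof.* By (2.4), $\delta(\mu)=\mu$ for $0<\mu\le\beta/2$. Thus (2.3) shows that $y_{\mu_n}$ is nonexpansive.

Since $(0,\beta)$ is free, the operator $G=\{(x+v/\beta,v):(x,v)\in F\}$ is monotone, and its set of zeros is $S$. Put $\mu_n'=\mu_n\beta/(\beta-\mu_n)$. For $y=y_{\mu_n}(u)$ and $v=\mu_n(u-y)$ we have
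$$v+\mu_n'(y+v/\beta-u)=0 .$$
By Minty's theorem, $G$ is maximal monotone. Hence $S$ is closed and convex, and $y+v/\beta=(I+G/\mu_n')^{-1}u$. These resolvents converge strongly to $Proj_Su$ as $\mu_n'\to0$; see [3, Chapter 23]. It follows that $v\to0$ and $y_{\mu_n}(u)\to Proj_Su$. In particular,
$$e_n:=\|y_{\mu_n}(f(\bar x))-\bar x\|\to0 .$$

Put $y_n=y_{\mu_n}(f(x_n))$. Then $\|y_n-\bar x\|\le\theta\|x_n-\bar x\|+e_n$ and $\|x_{n+1}-y_n\|\le3^{-j}\|x_n-y_n\|$. Therefore
$$\|x_{n+1}-\bar x\|\le\frac{1+\theta}2\|x_n-\bar x\|+2e_n ,$$
and $x_n\to\bar x$.

The inputs and outputs of all the runs are bounded, so (2.2) gives $\|v_{n+1}\|=O(\mu_n)$. Finally, $\sigma\le\sigma_{0,\beta}$ on $(0,\beta)$. Hence $e^{\Lambda(\mu_n)}\le2^{n+1}e^{\Lambda(\mu_0)}$, and the count follows by summation. □

The common solution problem of [13] is included when $A$ and the strict pseudocontraction $T$ are defined on all of $H$. One replaces $A$ by $A+I-T$. If a common solution $p$ exists and $0\in(A+I-T+B)x$, then monotonicity of $A+B$ gives $\langle x-Tx,x-p\rangle\le0$, which forces $x=Tx$.

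For finite systems, the cost of a small residual is determined up to a factor that depends only on the number of inequalities.

**Theorem 2.4.** *Let $\dim H=\infty$ and let $\mathcal P$ have $m<\infty$ members. Suppose that $K=K(\mathcal P)$ is bounded, satisfies (2.4) and contains a real number $s<0$. Put $L=\max_K|z|$, and let $0<\varepsilon\le\min\{\beta/8,|s|/4\}$. Let $n$ be the least number of evaluations with which an algorithm can guarantee $\|Fx\|\le\varepsilon\operatorname{dist}(x_0,S)$ for every $F:H\to H$ that satisfies $\mathcal P$ and has a zero. Then*
$$C^{-1}e^{-9m}e^{\Lambda(\varepsilon)}\le n\le Ce^{\Lambda(\varepsilon)} .$$

*Proof.* On $(0,4\varepsilon]$ we have $\delta(\lambda)=\lambda$ and $\sigma(\lambda)\le2/\lambda$. So $\Lambda(\varepsilon/4)$ and $\Lambda(4\varepsilon)$ differ from $\Lambda(\varepsilon)$ by less than $3$. Theorem 2.1(ii) with $\mu=\varepsilon/4$ gives the upper bound.

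For the lower bound, add $t^2-4\varepsilon^2$ to the system. The new region is $K'=\{z\in K:|z|\ge2\varepsilon\}$. Let $\omega'$ and $\Omega'$ be its data in Lemma 1.5. For $\lambda\ge4\varepsilon$ we have $\omega(\lambda)\le\omega'(\lambda)+4\varepsilon/(\lambda-2\varepsilon)^2$. Together with Lemma 1.5(i), this gives $\Omega'\ge\Lambda(4\varepsilon)-8$.

Lemma 1.4 with $E=K'$ shows that $\eta_n(K')\le\frac12$. Hence $n\ge1$, and Lemma 1.5(ii) gives $4n\ge e^{\Omega'-9(m+1)}$. □

In the next two corollaries, $A:H\to H$ is $L$-Lipschitz, $B$ is maximal monotone and $S\neq\emptyset$. An *$\varepsilon$-solution* is a pair $(x,v)\in A+B$ with $\|v\|\le\varepsilon\operatorname{dist}(x_0,S)$. The lower bounds are for $\dim H=\infty$, and they hold already for $B=0$.

**Corollary 2.5.** *Let $A+B$ be $\rho$-cohypomonotone with $0<\rho L<1$, and let $0<\varepsilon\le L/8$. An $\varepsilon$-solution is found with at most*
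$$\frac{CL}{(1-\rho L)\,\varepsilon}$$
*splitting steps. In the worst case, every algorithm needs this many evaluations, up to an absolute constant.*

*Proof.* Normalize $L=1$. For the upper bound we may assume that $\rho\ge\frac12$. Take the system $\{\rho t^2-t,\ 1-t\}$ and put $h=\sqrt{(1-\rho)/\rho}$. Since
$$(\rho t^2-t)+(2\rho-1)(1-t)=\rho\big((t-1)^2-h^2\big),$$
the three intervals $(0,1/\rho)$, $(1-h,1+h)$ and $(1,\infty)$ are free. Use them on $[\mu,1-h/2]$, $[1-h/2,1+h/2]$ and $[1+h/2,3]$, respectively. This gives
$$e^{\Lambda(\mu)}\le\frac4{\mu h}\cdot9\cdot\frac4h\le\frac{144}{\mu(1-\rho)} .$$
Now apply Theorem 2.1(ii) with $\mu=\varepsilon/4$.

For the lower bound, take the system $\{\rho t^2-t,\ 1-t^2\}$. Its region contains $-1$, $0$ and $\rho+i\sqrt{1-\rho^2}$. Hence
$$\sigma(\lambda)\ge\frac1{\delta(\lambda)}\ge\max\Big\{\frac1\lambda,\ \frac1{|\lambda-1|+\sqrt{2(1-\rho)}}\Big\}.$$
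Integration gives $e^{\Lambda(\varepsilon)}\ge1/(4\varepsilon(1-\rho))$, and Theorem 2.4 applies. □

**Corollary 2.6.** *Let $A+B$ satisfy (1.2) with $\rho=\cos\varphi$ and $0<\varphi<\pi/2$. Let $0<\varepsilon\le\frac14L\sin^2\varphi$. An $\varepsilon$-solution is found with at most*
$$50\Big(\frac{12L}{\varepsilon\sin\varphi}\Big)^{q}\ \text{ splitting steps},\qquad q=\sqrt{\frac{1+\rho}{1-\rho}}=\cot\frac\varphi2 .$$
*In the worst case, every algorithm needs at least $\frac14\big(L\sin^2\varphi/(2\varepsilon)\big)^{\pi/(2\varphi)}$ evaluations. The ratio of the two exponents is at most $4/\pi$.*

*Proof.* Condition (1.2) is the system $P_s(t)=\frac\rho2(t^2/s+s)-t$, $s>0$. Its region is $\{\operatorname{Re}z\le\rho|z|\}$, which we intersect with $\{\operatorname{Re}z\le L\}$. The polynomial $P_\lambda$ has discriminant $1-\rho^2$, and $P_\lambda(\lambda)=-(1-\rho)\lambda$. Hence $\sigma(\lambda)\le q/\lambda$. Also $\delta(\mu)\ge\mu\sin\varphi$. Theorem 2.1(ii) with $\mu=\frac14\varepsilon\sin\varphi$ gives the upper bound.

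For the lower bound, put $s_1=2\varepsilon/\sin\varphi$ and $s_2=L\sin\varphi$, so that $s_1\le s_2/2$. Let $E$ consist of the segment $[-s_2,-s_1]$ and of the points from which it is seen under an angle of at least $\varphi$. Every $z\in E\setminus\{-s_1\}$ satisfies
$$|\arg(z+s_1)|\ge\varphi,\qquad|z+s_1|\le(s_2-s_1)/\sin\varphi .$$
Therefore $E\subset\{\operatorname{Re}z\le\rho|z|,\ 2\varepsilon\le|z|\le L\}$. By Lemma 1.4, applied to the above system with $L^2-t^2$ added, a successful algorithm has $\eta_n(E)\le\frac12$.

The function $\big((z+s_1)/(z+s_2)\big)^{\pi/(2\varphi)}$ maps the exterior of $E$ onto the right half-plane and sends $\infty$ to $1$. With $\zeta=(s_1/s_2)^{\pi/(2\varphi)}\le\frac12$, we obtain
$$g(0)=\ln\frac{1+\zeta}{1-\zeta}\le2\zeta\ln3 .$$
The Bernstein–Walsh inequality now gives $n\ge\ln2/g(0)\ge1/(4\zeta)$. The last assertion follows from $\varphi\cot(\varphi/2)\le2$. □

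The restriction $k<1$ in the definition of a strict pseudocontraction can be relaxed to an exact threshold.

**Corollary 2.7.** *Let $k,\ell>1$. Consider the $\ell$-Lipschitz mappings $T:H\to H$ that have a fixed point and satisfy*
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2,\qquad x,y\in H .$$
*If $(k-1)(\ell-1)<2$, then the method of Theorem 2.3 converges strongly to $\bar x=Proj_{Fix(T)}f(\bar x)$, with residual $O(1/n)$ after $n$ evaluations. If $(k-1)(\ell-1)\ge2$ and $\dim H=\infty$, then no algorithm with a fixed number of evaluations can guarantee $\|x-Tx\|<(\ell-1)\operatorname{dist}(x_0,Fix(T))$.*

*Proof.* Take $A=I-T$, $B=0$ and $L=1+\ell$. The region is the disc $|z+1|\le\ell$ with the open disc on $(0,2/(k-1))$ removed. In the first case it satisfies (2.4). In the second case it contains the circle $E=\{|z+1|=\ell\}$, for which $\eta_n(E)=1$ and $\operatorname{dist}(0,E)=\ell-1$. Lemma 1.4 completes the proof. □

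Two questions remain open. For infinite systems, we do not know whether nonlinear problems have the same cost exponent as affine ones; Theorem 2.2 places the ratio between $1$ and $2$. Also, Corollary 2.6 concerns the residual only, and we make no claim about convergence of the iterates under (1.2) alone.
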